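# Reconstructing Spurious Factor Models From Scree Plots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorless non-stationary panels produce spurious principal components, and existing theory computes their scree plot from a given model. This paper solves the inverse problem among all models that scale like an integrated system of a given order $d>1/2$. Every strictly decreasing summable positive sequence is the scree plot of exactly one such model. An explicit formula recovers the covariance kernel and the spurious factors from the eigenvalues. The model can have innovations only if its Hill plot satisfies $\sum_k\gamma_k^2/k^2<\infty$, and this condition is also sufficient for regularly spaced eigenvalues. Distinct eigenvalues alone therefore cannot rule out a spurious explanation. Comparing the sample factors with those predicted from the sample scree plot can.

## 1 Introduction

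A steep scree plot is commonly read as evidence of a few common factors. Onatski and Wang (2021) showed that factorless unit-root panels also produce steep plots, and Crump and Gospodinov (2022) made a related point for locally correlated bond returns. See also Zhang, Pan and Gao (2018) and, for functional data, Nie, Yang and Shang (2026). The basic mechanism is a demeaned $N\times T$ data matrix of the form

$$\widetilde X=\Psi\varepsilon\Phi+E,\tag{1}$$

where $\varepsilon$ is noise, $\Psi$ has no dominant direction and $E$ is negligible. The principal components then reflect only the time structure $\Phi'\Phi$.

He and Zhang (2023), hereafter HZ, treat integrated systems of any order $d\ge1$. They map the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ into the Hill plot

$$\gamma_k=\frac1k\sum_{i=1}^k\log\lambda_i-\log\lambda_{k+1},\tag{2}$$

and test whether it fits some $d$. They suggest extending the method to wider classes of spurious models. This raises a question in the opposite direction. *Which scree plots can be spurious, and how much of a spurious model does its scree plot determine?* We study the class that keeps one feature of the integrated system, namely its scaling under a change of time unit.

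Our first contribution is a complete answer for this class. For each $d$, the scree plot is a homeomorphism from the models onto the strictly decreasing summable positive sequences. The inverse is obtained by exponentiating the matrix

$$B_{jk}=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}\quad(j\ne k),\qquad B_{kk}=0.\tag{3}$$

One consequence is that a centered self-similar Gaussian process of known index is determined by the distribution of the single variable $\int_0^1X(t)^2dt$.

Our second contribution concerns which scree plots come from processes that keep receiving new shocks. The Hill plot of such a process must grow more slowly than $\sqrt k$. For regularly spaced eigenvalues we obtain a necessary and sufficient condition. No finite part of the plot is restricted: any admissible leading variance ratios are attained exactly by a causal moving average.

Our third contribution is statistical. In a continuously observed Gaussian panel, no test based on the $N\times N$ sample covariance matrix can separate the class from an alternative with distinct eigenvalues. However, the eigenvalues of a spurious model dictate its factors, and the sample discrepancy from this prediction vanishes precisely on the class.

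The closest mathematical work lies outside econometrics. For finitely many eigenvalues, (3) is, up to a scalar, the Lax matrix of the hyperbolic Sutherland system with particles at rest. The finite-rank case of our bijection is in substance a special case of the duality of Ruijsenaars (1988); see also Fehér and Klimčík (2009). Models with innovations have infinite rank. We show that (3) then fails to be essentially skew-adjoint, and that it nevertheless generates a unique semigroup.

The use of a rank-one Lyapunov equation comes from the inverse theory of Hankel operators (Megretskii, Peller and Treil, 1995; Pushnitski and Treil, 2025). In that theory uniqueness requires data beyond the eigenvalues; see also Gérard and Grellier (2014). For Gaussian processes, Chigansky and Kleptsyna (2018) give sharp asymptotics in the forward problem for fractional Brownian motion. Nazarov and Nikitin (2020) exhibit many distinct processes with equal spectra, so uniqueness fails without a restriction such as self-similarity. We know of no earlier inverse theorem for self-similar processes.

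Section 2 solves the inverse problem and Section 3 studies innovations. Section 4 turns to samples. Section 5 collects extensions and limitations, and Section 6 concludes. Proofs are given in the appendices.

## 2 Spurious Factor Models Through Scree Plots

We identify a $T\times T$ matrix $Q$ with the operator on $L^2(0,1)$ with kernel $TQ_{\lceil Ts\rceil,\lceil Tt\rceil}$. This preserves nonzero eigenvalues and turns the Frobenius norm into the Hilbert–Schmidt norm. Both are written $\|\cdot\|$. Let $C$ be the projection that removes the mean.

The integrated system of HZ has $\Phi=(I-L_T)^{-d}C$, where $L_T$ is the upper shift matrix. The $\ell$-th superdiagonal of $(I-L_T)^{-d}$ equals $\Gamma(d+\ell)/(\ell!\,\Gamma(d))\sim\ell^{d-1}/\Gamma(d)$. For $d\ge1$, bounded convergence shows that $T^{-d}(I-L_T)^{-d}$ tends in $\|\cdot\|$ to the kernel $(t-u)_+^{d-1}/\Gamma(d)$. Hence $T^{-2d}\Phi'\Phi\to CRC$ in trace norm, where $R$ is the covariance of the causal moving average

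$$X(t)=t^{d-1}\int_0^ta(u/t)\,dW(u).\tag{4}$$

Here $W$ is Brownian motion and $a(x)=(1-x)^{d-1}/\Gamma(d)$. We retain only the scaling of this limit.

**Assumption 2.1.** For a given $d>1/2$, $R$ is a nonzero continuous real covariance kernel on $[0,\infty)^2$, and $R(cs,ct)=c^{2d-1}R(s,t)$ for all $c>0$.

Denote this class by $\mathcal R_d$ and put $H=d-1/2$. The class contains (4) for every nonzero $a\in L^2(0,1)$, as well as fractional Brownian motion when $H<1$. See Yazigi (2015) for representations of type (4).

The *scree plot* $\lambda(R)$ is the non-increasing list of positive eigenvalues of $S_R=CRC$ on $L^2(0,1)$, counted with multiplicity. The *spurious factors* $F_k$ are the associated continuous orthonormal eigenfunctions.

Let $\mathcal L$ be the set of nonempty, finite or infinite, summable sequences $\lambda_1>\lambda_2>\cdots>0$. For $\lambda\in\mathcal L$, let $\ell^2$ be the real sequence space on its index set, and put $\sigma=(\sigma_k)=(\sqrt{\lambda_k})\in\ell^2$. Each column of (3) is dominated by a multiple of $\sigma$. The matrix therefore defines an operator $B_0$ in $\ell^2$ on the finitely supported vectors.

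**Theorem 1.** *For every $d>1/2$:*

*(i) The map $R\mapsto\lambda(R)$ is a bijection from $\mathcal R_d$ onto $\mathcal L$.*

*(ii) For $\lambda\in\mathcal L$, the closure of $B_0$ generates a strongly continuous semigroup $(V_s)_{s\ge0}$ of isometries. For $0<t\le1$ define the $\ell^2$-valued curves*

$$Y(t)=\sqrt{2d}\;t^{H}\,V_{-2d\log t}\,\sigma,\qquad X(t)=Y(t)+\int_0^tY(u)\frac{du}u.\tag{5}$$

*The kernel with scree plot $\lambda$ is $R(s,t)=\langle X(s),X(t)\rangle$, extended by scaling. Up to sign, its factors are*

$$F_k(t)=\frac1{\sigma_k}\Big(Y_k(t)-\int_t^1Y_k(u)\frac{du}u\Big).\tag{6}$$

*In particular, $F_k(1)=\sqrt{2d}$ for every $k$.*

The same scree plots thus occur for every order $d$. The terminal value of any one factor reveals $d$, and the eigenvalues then determine the rest of the model.

**Remark 1.** Take $d=1$ and $\lambda_k=(\pi k)^{-2}$, so that $B_{jk}=jk/(k^2-j^2)$. In the basis $(-1)^{k+1}\sqrt2\sin(k\pi u)$ of $L^2(0,1)$, this is the matrix of $\frac u2\frac d{du}+\frac14$, and $\sigma$ is the function $u/\sqrt2$. Formula (5) gives $Y(t)=(u/t)\mathbb 1[u\le t]$ and $X(t)=\mathbb 1[u\le t]$. We recover $R(s,t)=\min(s,t)$ and the cosine factors of Onatski and Wang (2021).

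**Remark 2.** Distinctness of the eigenvalues is the easy part of the theorem and follows from a standard rank-one argument. It explains why we need no counterpart of the separation condition in HZ. The substance of the theorem is existence, uniqueness and the inversion formula.

For finite $\lambda$, $V_s$ is the matrix exponential $e^{sB}$. The next theorem justifies using it with a truncated or estimated scree plot. Finite sequences are padded with zeros.

**Theorem 2.** *For $R_n,R\in\mathcal R_d$, we have $\sum_k|\lambda_k(R_n)-\lambda_k(R)|\to0$ if and only if $R_n\to R$ uniformly on $[0,1]^2$. For a given convergent sequence in $\mathcal L$, the convergence of the kernels is uniform over $d$ in compact subsets of $(1/2,\infty)$.*

## 3 Innovations Through Hill Plots

Some members of $\mathcal R_d$ are poor models of factorless data. A finite scree plot, for example, gives finitely many fixed trends with random coefficients. Call $R$ *nondeterministic* if some $X(t)$ with $t>1$ lies outside the closed linear span of $\{X(u):u\le1\}$.

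Every moving average (4) is nondeterministic. Otherwise scaling would make the spans up to all positive times equal. They would then lie in the span of $\{W(u):u\le t\}$ for every $t>0$, and so be trivial.

Write $h_k=\log(\lambda_k/\lambda_{k+1})$, so that the Hill plot (2) is $\gamma_k=k^{-1}\sum_{i\le k}ih_i$. Only the last part of the next theorem uses the following regularity condition.

**Assumption 3.1.** The sequence $\lambda$ is infinite, $\liminf_k kh_k>1$, and $h_{k+1}/h_k=1+O(1/k)$.

The bound on $kh_k$ is Raabe's criterion for the summability of $\lambda$.

**Theorem 3.** *Let $R\in\mathcal R_d$ have scree plot $\lambda$.*

*(i) $R$ is nondeterministic if and only if the system $Bx=x/2$ has a nonzero solution in $\ell^2$. This property requires $\lambda$ to be infinite. It is unaffected by inserting or deleting finitely many eigenvalues.*

*(ii) If $R$ is nondeterministic, then $\sum_kh_k^2<\infty$. Consequently $\gamma_k=o(\sqrt k)$ and*

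$$\sum_k\frac{\gamma_k^2}{k^2}<\infty.\tag{7}$$

*(iii) Under Assumption 3.1, $R$ is nondeterministic if and only if (7) holds.*

Every exact power law $\lambda_k=k^{-\beta}$ with $\beta>1$ therefore belongs to a nondeterministic model. The plot $\lambda_k=\exp(-k^\beta)$ with $\beta>0$ does so exactly when $\beta<1/2$, and a geometric plot never does.

By part (i), one may also place an arbitrarily sharp elbow on top of the scree plot of an integrated system without losing the innovations. A nondeterministic process can still contain a perfectly predictable component. For finitely many variance ratios, this component can be avoided.

**Corollary 1.** *Let $d>1/2$ and $\xi_1>\cdots>\xi_K>0$ with $\sum_{k\le K}\xi_k<1$. There is a moving average (4) with $\lambda_k/\sum_j\lambda_j=\xi_k$ for all $k\le K$.*

## 4 Consequences for Detection

Write $S_d[\lambda]$ for the operator $S_R$ that Theorem 1 assigns to $\lambda$ and $d$. We begin with an exact statement for continuously observed panels.

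**Corollary 2.** *Let $\widetilde X_1,\dots,\widetilde X_N$ be centered, jointly Gaussian elements of $L^2(0,1)$ with cross-covariance operators $\Omega_{ij}S$. Suppose the positive eigenvalues of $S$ form a sequence $\lambda\in\mathcal L$. For all $N$, $\Omega$ and $d$, the law of $\widehat\Sigma=(\langle\widetilde X_i,\widetilde X_j\rangle)_{i,j}$ is unchanged when $S$ is replaced by $S_d[\lambda]$. Hence a test based on $\widehat\Sigma$ with level $\alpha$ over $\mathcal R_d$ has power at most $\alpha$ against $S$.*

This covers tests based on scree plots, Hill plots and estimated loadings. The alternative may contain genuine factors with Gaussian loadings. There is no conflict with the power results of HZ, whose null hypothesis is a parametric family. The corollary marks how far that null can be enlarged.

The time paths of the factors remain informative, also in discrete panels.

**Assumption 4.1.** The data satisfy (1) with deterministic $\Psi$ and $\Phi$, and the following hold as $N,T\to\infty$.

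1. The entries of $\varepsilon$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.
2. $\Omega=\Psi\Psi'$ satisfies $\lambda_{\max}(\Omega)/\operatorname{tr}\Omega\to0$, and $\|E\|=o_{\mathbb P}(\|\Psi\|\|\Phi\|)$.
3. $\Phi'\Phi/\|\Phi\|^2\to S$ in $\|\cdot\|$, where $\operatorname{tr}S=1$ and the positive eigenvalues of $S$ form a sequence $\xi\in\mathcal L$.

Averaging the kernel in (4) over grid cells gives causal panels of this form, including panels that realize Corollary 1. Appending factor paths as extra rows of $\Phi$ gives genuine factors with random loadings.

Let $\widehat S=\widetilde X'\widetilde X/\|\widetilde X\|^2$, with normalized eigenfunctions $\widehat F_k$. Let $\widehat\xi$ be the longest strictly decreasing initial segment of its positive eigenvalues, and define

$$\Delta(d)=\big\|\widehat S-S_d[\widehat\xi]\big\|.$$

**Theorem 4.** *Under Assumption 4.1:*

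*(i) $\sum_k|\widehat\xi_k-\xi_k|\xrightarrow{\mathbb P}0$.*

*(ii) $\Delta(d)\xrightarrow{\mathbb P}\|S-S_d[\xi]\|$, uniformly on compact subsets of $(1/2,\infty)$. The limit is zero if and only if $S=S_R$ for some $R\in\mathcal R_d$. This happens for at most one $d$.*

*(iii) For such a $d$, let $\check F_k$ be given by (6) with $\widehat\xi$ in place of $\lambda$. Then $|\langle\widehat F_k,\check F_k\rangle|\xrightarrow{\mathbb P}1$ for every fixed $k$ with $\xi_k>0$.*

**Remark 3.** Adding one genuine factor with a continuous path $f$ to a model $R\in\mathcal R_d$ makes $S$ proportional to $S_R+Cf\otimes Cf$. The limit of $\Delta(d)$ is then positive unless $f(t)=c_0+c_1t^H$.

## 5 Discussions and Extensions

### 5.1 Why Regular Spacing Matters

Assumption 3.1 cannot be dropped from Theorem 3(iii). Appendix B constructs a deterministic model with

$$\lambda_{2j-1},\ \lambda_{2j}=j^{-2}\big(1+O(j10^{-j})\big).\tag{8}$$

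It has $\sum h_k^2<\infty$, and its Hill plot tends to $2$, as for a random walk. The two models differ in the fine spacing of their eigenvalues.

### 5.2 Data Without Demeaning

Theorems 1–3 also hold for the operator $R$ in place of $CRC$. One omits the passage from $X$ to $Y$ in Lemma 1 below, so that $R(s,t)=\langle Y(s),Y(t)\rangle$ and $F_k=Y_k/\sigma_k$.

For fractional Brownian motion, Chigansky and Kleptsyna (2018, Theorem 2.1) obtain $|F_k(1)|=\sqrt{2H+1}\,(1+O(1/k))$. The remainder is in fact zero. We also obtain a characterization by a single scalar distribution.

**Corollary 3.** *Two centered Gaussian processes with kernels in the same class $\mathcal R_d$ have the same law if and only if their integrals $\int_0^1X(t)^2dt$ have the same law. The same holds for $\int_0^1(CX)(t)^2dt$.*

### 5.3 What Is Not Covered

Theorem 4 gives probability limits only. We have not derived critical values for $\Delta$ or studied it numerically. Condition (7) concerns the infinite population plot, so it cannot be verified from finitely many Hill statistics.

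## 6 Conclusion

Among models with a given scaling order, the scree plot is a free and complete parameter. Any strictly decreasing summable plot occurs, and it determines the model. Requiring innovations restricts only the tail of the plot, with a square-root threshold for Hill plots. Evidence against this broad class must therefore come from the relation between the eigenvalues and the factor paths, which formula (6) makes explicit.

## A Proofs from Section 2

We use three standard facts about semigroups on Hilbert space (Engel and Nagel, 2000, Chapter II).

- (Lumer–Phillips) Suppose $A_0$ is densely defined, $\langle x,A_0x\rangle\le0$ on its domain, and $z-A_0$ has dense range for some $z>0$. Then its closure generates a strongly continuous contraction semigroup.
- The adjoint semigroup has generator $A_0^*$.
- If both $A$ and $-A$ generate contraction semigroups, then $A$ generates a group.

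We first state three lemmas, whose proofs are in Appendix D. The first combines recursive (Helmert) demeaning with the transformation of Lamperti (1962). For $R\in\mathcal R_d$, take a curve $X$ in a real Hilbert space with $\langle X(s),X(t)\rangle=R(s,t)$. Define $\bar X$, $Y$ and $Z$ by

$$\bar X(t)=\frac1t\int_0^tX(u)\,du,\qquad Y(t)=X(t)-\bar X(t)=\sqrt{2d}\;t^HZ(-2d\log t).$$

**Lemma 1.** *We have $\bar X(t)=\int_0^tY(u)\,du/u$ and $\langle Z(s),Z(s')\rangle=\rho(s-s')$. The map $R\mapsto\rho$ is a bijection from $\mathcal R_d$ onto the nonzero continuous real positive definite functions. The positive eigenvalues of*

$$G=\int_0^\infty e^{-s}Z(s)\otimes Z(s)\,ds$$

*are $\lambda(R)$. If $e_k$ are corresponding orthonormal eigenvectors, one may take $F_k(t)=\sigma_k^{-1}\langle X(t)-\bar X(1),e_k\rangle$.*

Let $\mathcal H$ be the closed span of $\{Z(s):s\ge0\}$. The shifts $Z(u)\mapsto Z(u+s)$, $s\geq0$, form a strongly continuous semigroup of isometries of $\mathcal H$.

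**Lemma 2.** *We have $\lambda(R)\in\mathcal L$, and the $e_k$ form an orthonormal basis of $\mathcal H$. Their signs can be chosen so that, in this basis, $Z(0)=\sigma$ and the generator of the shift semigroup extends $B_0$.*

Now let $\lambda\in\mathcal L$ be arbitrary and put $\Lambda=\operatorname{diag}(\lambda_k)$. For $x\in\ell^2$, the sequence $Bx$ is defined coordinatewise. Set $\mathcal D=\{x\in\ell^2:Bx\in\ell^2\}$. Since $B$ is skew-symmetric, $B_0^*=-B$ with domain $\mathcal D$. The sign in (11) below is the key to the theorem.

**Lemma 3.** *For $x\in\mathcal D$ and real $\zeta\notin\{0,\lambda_1,\lambda_2,\dots\}$,*

$$2\langle\Lambda x,Bx\rangle=\langle\sigma,x\rangle^2-\langle\Lambda x,x\rangle,\tag{9}$$

$$2\sum_j\frac{\lambda_jx_j(Bx)_j}{\lambda_j-\zeta}=\zeta\sum_j\frac{\lambda_jx_j^2}{(\lambda_j-\zeta)^2}-\zeta\Big(\sum_j\frac{\sigma_jx_j}{\lambda_j-\zeta}\Big)^2,\tag{10}$$

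$$2\langle x,Bx\rangle=\lim_{\eta\downarrow0}\ \eta\Big(\sum_j\frac{\sigma_jx_j}{\lambda_j+\eta}\Big)^2\ge0.\tag{11}$$

*Proof of Theorem 1.* **The semigroup.** Let $\lambda\in\mathcal L$. A vector $x$ orthogonal to the range of $I-B_0$ lies in $\mathcal D$ and satisfies $Bx=-x$. By (11), $x=0$. Since $\langle x,B_0x\rangle=0$ for finitely supported $x$, the closure $A$ of $B_0$ generates a contraction semigroup $V_s$. The identity $\langle x,Ax\rangle=0$ persists on the domain of $A$, so each $V_s$ is an isometry.

**Uniqueness and the formulas.** Let $R\in\mathcal R_d$ and $\lambda=\lambda(R)$. By Lemma 2, $\lambda\in\mathcal L$ and the shift generator is a closed extension of $B_0$, hence of $A$. One generator cannot properly extend another, so the two are equal. Thus $Z(s)=V_s\sigma$ for $s\ge0$, and

$$\rho(s)=\langle\sigma,V_{|s|}\sigma\rangle.\tag{12}$$

By Lemma 1, $\lambda$ determines $R$, and (5) and (6) hold.

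**Existence.** Given $\lambda\in\mathcal L$, define $\rho$ by (12). It is continuous and nonzero. It is positive definite because $\langle V_s\sigma,V_{s'}\sigma\rangle=\rho(s-s')$ for $s,s'\ge0$. Let $R$ be the kernel that Lemma 1 associates with $\rho$.

For $x\in\mathcal D$, the curve $x(s)=V_s^*x$ stays in $\mathcal D$ and has derivative $-Bx(s)$. By (9),

$$\frac d{ds}\Big[e^{-s}\langle\Lambda x(s),x(s)\rangle\Big]=-e^{-s}\langle\sigma,x(s)\rangle^2=-e^{-s}\langle V_s\sigma,x\rangle^2.$$

Integrating over $(0,\infty)$ and using the density of $\mathcal D$ gives

$$\Lambda=\int_0^\infty e^{-s}\,V_s\sigma\otimes V_s\sigma\,ds.$$

The curves $V_s\sigma$ and $Z(s)$, $s\ge0$, have the same inner products. Hence $G$ and $\Lambda$ have the same positive eigenvalues, that is, $\lambda(R)=\lambda$. □

*Proof of Theorem 2.* Uniform convergence of the kernels gives convergence of $S_{R_n}$ in operator norm and convergence of its trace. Each eigenvalue converges, and so does their sum. Scheffé's lemma gives convergence in $\ell^1$.

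Conversely, let $\lambda^{(n)}\to\lambda$ in $\ell^1$, so that $\sigma^{(n)}\to\sigma$ in $\ell^2(\mathbb N)$. Extend each generator $A_n$ by zero on unused coordinates. Fix $k$ with $\lambda_k>0$. The ratios $\sigma_k^{(n)}/(\lambda_j^{(n)}-\lambda_k^{(n)})$ are bounded for large $n$ and converge uniformly in $j\ne k$. Hence $A_nx\to B_0x$ for each $x$ in the domain of $B_0$. For $z>0$,

$$(z-A_n)^{-1}(z-B_0)x-x=(z-A_n)^{-1}(A_n-B_0)x\to0,$$

because the resolvents have norm at most $1/z$. Approximating $\sigma$ by vectors $(z-B_0)x$ gives

$$\langle\sigma^{(n)},(z-A_n)^{-1}\sigma^{(n)}\rangle\to\langle\sigma,(z-A)^{-1}\sigma\rangle.$$

Let $\mu_n$ and $\mu$ be the symmetric spectral measures of $\rho_n$ and $\rho$. By (12), the left side equals $\int z(z^2+\omega^2)^{-1}\mu_n(d\omega)$. By uniqueness of the Stieltjes transform, every vague limit point of $\mu_n$ equals $\mu$. The masses $\sum_k\lambda_k^{(n)}$ converge to that of $\mu$. Thus $\mu_n\to\mu$ weakly, and $\rho_n\to\rho$ boundedly and locally uniformly.

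The kernel of $Y$ is $R^Y(s,t)=2d(st)^H\rho(2d\log(s/t))$. Since $st\le e^{-|\log(s/t)|}$ on $(0,1]^2$,

$$\sup_{0<s,t\le1}(st)^{-H/2}\,|R_n^Y(s,t)-R^Y(s,t)|\to0.$$

The map $f\mapsto f+\int_0^tf(u)\,du/u$ has norm at most $1+2/H$ for the norm $\sup_t t^{-H/2}|f(t)|$. Applying it in both variables gives $R_n\to R$ uniformly. These bounds are locally uniform in $d$. □

## B Proofs from Section 3

Put $q_k=-\log\lambda_k$, so that $h_k=q_{k+1}-q_k$. The next two lemmas are also proved in Appendix D.

**Lemma 4.** *Let $\nu$ be a finite measure on $\mathbb R$. Consider disjoint bounded open intervals $I$ with midpoints $c_I$, such that $\nu(I)=0$ and $\int(u-c_I)^{-2}\nu(du)\ge1/4$. Then $\sum_I|I|^2\le1152\,\nu(\mathbb R)$.*

**Lemma 5.** *Suppose Assumption 3.1 holds and $\sum h_k^2<\infty$. Put $h_0=0$ and $x_k=(h_{k-1}+h_k)/2$. Then $x\in\mathcal D$ and $2\langle x,Bx\rangle=\pi^2$.*

*Proof of Theorem 3.* (i) By Lemma 1, $X$ and $Y$ have the same span up to any time. So $R$ is deterministic exactly when $\mathcal H$ contains every $Z(s)$, $s\in\mathbb R$. This is equivalent to the first of the following statements:

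(a) every $V_s$ is onto;

(b) $\langle x,Bx\rangle=0$ for all $x\in\mathcal D$;

(c) $Bx=x/2$ has no nonzero solution in $\ell^2$.

Under (a), the semigroup $V_s^*$ is isometric, and differentiating $\|V_s^*x\|^2$ gives (b). Clearly (b) implies (c). Under (c), $\frac12I+B_0$ has dense range. Then $-A$ is also a generator, and (a) follows. The three statements are therefore equivalent.

Statement (b) always holds for finite $\lambda$. Deleting one eigenvalue removes one row and one column of $B$, which together form a bounded skew-symmetric operator. This changes neither membership in $\mathcal D$ nor the value of $\langle x,Bx\rangle$, so it does not affect (b).

(ii) Take $Bx=x/2$ with $\|x\|=1$. For $\zeta>0$, drop the last term of (10) and use

$$\frac{\zeta\lambda_j}{(\lambda_j-\zeta)^2}-\frac{\lambda_j}{\lambda_j-\zeta}=\frac{\zeta^2}{(\lambda_j-\zeta)^2}-1.$$

With $\zeta=e^{-q}$, this gives

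$$\sum_j\frac{x_j^2}{(e^{q-q_j}-1)^2}\ge1\qquad\text{for all }q\notin\{q_j\}.$$

We have $(e^{q-u}-1)^{-2}\le2\cdot\mathbb 1[u>q]+2(u-q)^{-2}$. Let $\nu$ put mass $x_j^2$ at $q_j$. Once $q$ is so large that $\nu((q,\infty))\le1/4$, it follows that $\int(u-q)^{-2}\nu(du)\ge1/4$. Lemma 4, applied to the intervals $(q_k,q_{k+1})$ with $k$ large, gives $\sum h_k^2<\infty$.

Since $\gamma_k/k\le k^{-1}\sum_{i\le k}h_i$, Hardy's inequality gives (7). For fixed $m$, the Cauchy–Schwarz inequality gives $\gamma_k\le O(1/k)+\sqrt k\,(\sum_{i>m}h_i^2)^{1/2}$. Hence $\gamma_k=o(\sqrt k)$.

(iii) Under Assumption 3.1, $h_i$ is comparable to $h_k$ for $k/2\le i\le k$. Thus $\gamma_k\ge ckh_k$ for some $c>0$, and (7) implies $\sum h_k^2<\infty$. By Lemma 5, statement (b) fails, so $R$ is nondeterministic. The converse is part (ii). □

*Proof of Corollary 1.* Choose $\tau_1>\cdots>\tau_m>0$ with sum one and $\tau_1<\xi_K$. For $p$ in a small closed ball around $\xi$ in $\mathbb R^K$, the sequence $\big(p,(1-\sum_kp_k)\tau\big)$ belongs to $\mathcal L$ and has sum one. Let $\rho_p$ be its function (12). This is a finite nonnegative combination of cosines, and it depends continuously on $p$.

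For $\eta>0$, let $\Theta_\eta(p)$ be the first $K$ eigenvalues of the model with stationary covariance $\rho_p(s)e^{-\eta|s|}$. Its eigenvalues still sum to one. For any $\rho$, the positive eigenvalues of $G$ are those of the kernel $e^{-(s+t)/2}\rho(s-t)$ on $L^2(0,\infty)$. Hence $\Theta_\eta$ is continuous. The damping changes this kernel in Hilbert–Schmidt norm by at most

$$\Big(\iint e^{-s-t}\eta^2(s-t)^2\,ds\,dt\Big)^{1/2}=\sqrt2\,\eta.$$

Therefore $\|\Theta_\eta(p)-p\|\le\sqrt{2K}\,\eta$. For small $\eta$, the map $p\mapsto\xi+p-\Theta_\eta(p)$ sends the ball into itself. Brouwer's theorem gives a point $p$ with $\Theta_\eta(p)=\xi$.

The damped covariance has an even, positive, rational spectral density. By spectral factorization it equals $\int_0^\infty\phi(u)\phi(u+|s|)\,du$ for some real $\phi\in L^2(0,\infty)$. A change of variables shows that $Y$ has the covariance of (4) with weight $b(x)=2d\,x^{-1/2}\phi(-2d\log x)$. By Lemma 1, $X$ has the covariance of (4) with weight

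$$a(x)=b(x)+\int_x^1v^{d-2}b(x/v)\,dv.$$

Minkowski's inequality gives $\|a\|\le(1+1/H)\|b\|<\infty$. □

*Construction of (8).* Take $\rho(s)=\sum_{j\ge1}2j^{-2}\cos(10^js)$. Its spectral measure is purely atomic, so the model is deterministic (Dym and McKean, 1976). Put $\omega_{\pm j}=\pm10^j$. In the spectral representation, $G$ has entries

$$\frac{1}{|jk|}\cdot\frac{1}{1-\mathrm i(\omega_j-\omega_k)},\qquad j,k\in\mathbb Z\setminus\{0\}.$$

We have $\sum_{k\ne j}|\omega_j-\omega_k|^{-1}\le3|j|10^{-|j|}$. So $G$ lies between the two diagonal operators with entries $j^{-2}(1\pm3|j|10^{-|j|})$. Both sequences decrease in $|j|$, and the min–max principle gives (8). □

## C Proofs from Sections 4 and 5

*Proof of Corollary 2.* Expand each curve in the eigenfunctions of $S$. This gives $\widehat\Sigma=\sum_k\lambda_kz_kz_k'$ with independent $z_k\sim\mathcal N(0,\Omega)$. The law depends on $S$ only through $\lambda$, and Theorem 1 supplies $S_d[\lambda]$. □

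*Proof of Theorem 4.* The first step is the quadratic-form argument used by Onatski and Wang (2021) and HZ. Let $\Phi=\sum_js_jw_ju_j'$ be a singular value decomposition. The variable $w_j'\varepsilon'\Psi'\Psi\varepsilon w_k$ is a quadratic form in the entries of $\varepsilon$, with a coefficient matrix of Frobenius norm $\|\Omega\|$. Its mean is $\mathbb 1[j=k]\operatorname{tr}\Omega$. Its variance is at most $M\|\Omega\|^2$, where $M$ depends only on the fourth moment. Therefore both the norm and the trace of

$$\Phi'\varepsilon'\Psi'\Psi\varepsilon\Phi-(\operatorname{tr}\Omega)\,\Phi'\Phi$$

are $O_{\mathbb P}(\|\Omega\|\|\Phi\|^2)$. This is $o_{\mathbb P}(\operatorname{tr}\Omega\,\|\Phi\|^2)$, because $\|\Omega\|^2\le\lambda_{\max}(\Omega)\operatorname{tr}\Omega$. The remainder $E$ changes the Gram matrix by $o_{\mathbb P}(\operatorname{tr}\Omega\,\|\Phi\|^2)$ in trace norm. Hence $\|\widehat S-S\|\xrightarrow{\mathbb P}0$.

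Since the positive $\xi_k$ are distinct, $\widehat\xi_k\xrightarrow{\mathbb P}\xi_k$ for each $k$. Also $\sum\widehat\xi_k\le1=\sum\xi_k$, so $\sum|\widehat\xi_k-\xi_k|\le2\sum(\xi_k-\widehat\xi_k)_+$. Dominated convergence proves (i).

Theorem 2 now gives the limit in (ii). If $S=S_R$ with $R\in\mathcal R_d$, then $\lambda(R)=\xi$, and uniqueness gives $S=S_d[\xi]$. The converse is immediate, and $F_1(1)^2=2d$ determines $d$. In this case $\widehat S$ and $S_d[\widehat\xi]$ both converge to $S$. Continuity of simple eigenprojections gives (iii). □

*Proof of Remark 3.* Suppose $S_R+Cf\otimes Cf=S_{R_1}$ with $R_1\in\mathcal R_d$. Apply recursive demeaning in both variables and restrict to the diagonal. This gives $(f(t)-\bar f(t))^2=ct^{2H}$. By continuity, $f-\bar f$ is a multiple of $t^H$. Since $\bar f$ has derivative $(f-\bar f)/t$, we obtain $f=c_0+c_1t^H$. □

*Proof of Corollary 3.* In either case the integral has Laplace transform $\prod_k(1+2z\lambda_k)^{-1/2}$. Its inverse square is entire, with zeros $-1/(2\lambda_k)$. The law of the integral thus determines $\lambda$. Apply Theorem 1 or its version without demeaning. □

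## D Proofs of Lemmas 1–5

### D.1 Proof of Lemma 1

We have $\bar X'(t)=Y(t)/t$ and $\|\bar X(t)\|=O(t^H)$, which gives the formula for $\bar X$. Conversely, let $Y$ have a kernel in $\mathcal R_d$, and put $m(t)=\int_0^tY(u)\,du/u$. Then $X=Y+m=(tm)'$ satisfies $\bar X=m$. Both transformations preserve the scaling law, so they induce mutually inverse maps of $\mathcal R_d$. The scaling law for $Y$ is equivalent to stationarity of the inner products of $Z$. This proves the bijection.

Next, the function

$$\tau\mapsto\int_0^\tau X\otimes X\,dt-\tau\,\bar X(\tau)\otimes\bar X(\tau)$$

vanishes at zero and has derivative $Y(\tau)\otimes Y(\tau)$. Evaluating at $\tau=1$ and substituting $t^{2d}=e^{-s}$ gives

$$\int_0^1(X(t)-\bar X(1))\otimes(X(t)-\bar X(1))\,dt=\int_0^1Y\otimes Y\,dt=G.$$

Define $J\varphi=\int_0^1\varphi(t)(X(t)-\bar X(1))\,dt$. Then $J^*J=S_R$ and $JJ^*=G$. These operators share their positive eigenvalues, and $F_k=J^*e_k/\sigma_k$. □

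### D.2 Proof of Lemma 2

Let $U_s$ be the orthogonal shift group on the closed span of all $Z(s)$, $s\in\mathbb R$. Let $\mathcal A$ be its skew-adjoint generator, and put $v=Z(0)$. The operator $G$ has finite trace $\|v\|^2$ and null space $\mathcal H^\perp$. Hence the $e_k$ form a basis of $\mathcal H$.

The family

$$G(s)=U_sGU_{-s}=e^s\int_s^\infty e^{-u}Z(u)\otimes Z(u)\,du$$

is continuously differentiable in operator norm, with $G'(0)=G-v\otimes v$. Let $P$ be the eigenprojection of a positive eigenvalue of $G$. By the Riesz contour formula, $P(s)=U_sPU_{-s}$ is also differentiable in norm.

For $x\in\operatorname{dom}\mathcal A$, the curve $U_sPx=P(s)U_sx$ is differentiable, so $Px\in\operatorname{dom}\mathcal A$. Such vectors $Px$ form a dense subspace of the finite-dimensional range of $P$, and therefore fill it.

Let $e$ and $\tilde e$ be eigenvectors with positive eigenvalues $l$ and $\tilde l$. Differentiating $\langle G(s)e,\tilde e\rangle=\langle GU_{-s}e,U_{-s}\tilde e\rangle$ at zero gives the rank-one Lyapunov equation

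$$l\langle e,\tilde e\rangle-\langle v,e\rangle\langle v,\tilde e\rangle=(l-\tilde l)\langle\mathcal Ae,\tilde e\rangle.$$

With $\tilde e=e$, we get $\langle v,e\rangle^2=l\|e\|^2$. No nonzero vector of the eigenspace is orthogonal to $v$, so the eigenspace is one-dimensional. Choose signs so that $\langle v,e_k\rangle=\sigma_k$.

With $e=e_k$ and $\tilde e=e_j$, $j\ne k$, we get $\langle\mathcal Ae_k,e_j\rangle=B_{jk}$. Skew-adjointness gives $\langle\mathcal Ae_k,e_k\rangle=0$. Finally, $\mathcal Ae_k\in\mathcal H$ because $U_s\mathcal H\subset\mathcal H$ for $s\ge0$. □

### D.3 Proof of Lemma 3

We claim that, for every Lipschitz function $f$ on $[0,\infty)$ with $f(0)=0$,

$$2\sum_jf(\lambda_j)x_j(Bx)_j=\sum_{j\ne k}\frac{f(\lambda_j)-f(\lambda_k)}{\lambda_j-\lambda_k}\,\sigma_j\sigma_kx_jx_k.\tag{13}$$

If $f$ vanishes near zero, only finitely many $f(\lambda_j)$ are nonzero. The double series on the left then converges absolutely, and symmetrizing in $j,k$ proves (13).

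In general, apply this case to $f_n(u)=f((u-1/n)_+)$. These functions converge uniformly to $f$ and have a common Lipschitz constant. Both $\sum|x_j(Bx)_j|$ and $\sum\sigma_j|x_j|$ are finite, so dominated convergence applies on each side.

Taking $f(u)=u$ gives (9). For (10), take a Lipschitz function equal to $u/(u-\zeta)$ on $\{0,\lambda_1,\lambda_2,\dots\}$. Its divided differences are $-\zeta/((\lambda_j-\zeta)(\lambda_k-\zeta))$.

Finally, put $\zeta=-\eta$ in (10) and let $\eta\downarrow0$. The left side tends to $2\langle x,Bx\rangle$. The first term on the right tends to zero by dominated convergence, since $\eta\lambda_j/(\lambda_j+\eta)^2\le1/4$. This proves (11). □

### D.4 Proof of Lemma 4

Write $rI$ for the open interval concentric with $I$ and of length $r|I|$. On $2^lI\setminus2^{l-1}I$ we have $|u-c_I|\ge2^{l-2}|I|$. Thus

$$\frac14\le\frac{16}{|I|^2}\sum_{l\ge1}4^{-l}\nu(2^lI).$$

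Since $\sum_{l\ge1}(3/4)^l=3$, each $I$ can be assigned a level $l\ge1$ with $\nu(2^lI)\ge3^l|I|^2/192$.

Fix a finite family of intervals of level $l$, and apply the Vitali selection procedure. Choose a longest $I$, remove every $J$ for which $2^lJ$ meets $2^lI$, and repeat. The intervals removed in one step are disjoint, no longer than $I$, and contained in $3\cdot2^lI$. Their squared lengths sum to at most

$$3\cdot2^l|I|^2\le576\,(2/3)^l\,\nu(2^lI).$$

The selected intervals $2^lI$ are disjoint, so level $l$ contributes at most $576(2/3)^l\nu(\mathbb R)$. Summing over $l$ completes the proof. □

### D.5 Proof of Lemma 5

Below, $c$ and $M$ denote positive constants depending only on $\lambda$. By Assumption 3.1, the ratio $h_j/h_k$ is bounded above and below for $k/3\le j\le3k$, and in that range

$$h_j/h_k=1+O(|j-k|/k).\tag{14}$$

Also $\inf_jjh_j>0$, and there is $\kappa\in(1,2)$ with

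$$q_k-q_j\ge\kappa\log(k/j)-M\qquad(j\le k).\tag{15}$$

Put $g(u)=1/(2\sinh(u/2))$ and $g(0)=0$, so that $B_{kj}=g(q_j-q_k)$. For $u\ne0$ and $0\le m\le3$ we have $|g^{(m)}(u)|\le M|u|^{-m-1}$. Away from zero, $|g''(u)|\le Me^{-|u|/2}$. The sum

$$(Bx)_k=\sum_{j\ge1}\frac{h_j}2\big[g(q_j-q_k)+g(q_{j+1}-q_k)\big]$$

is the trapezoidal rule for

$$\mathrm{p.v.}\!\int_{q_1}^\infty g(u-q_k)\,du=\int_{q_k-q_1}^\infty g(u)\,du=O(k^{-\kappa/2}).$$

For $j\notin\{k-1,k\}$, the error on the cell $[q_j,q_{j+1}]$ is

$$\delta_j=\frac{h_j^3}2\int_0^1\theta(1-\theta)\,g''(q_j-q_k+\theta h_j)\,d\theta.$$

For large $k$ we divide the cells into four groups.

*The two central cells.* Their joint error is

$$\tfrac12\big[h_kg(h_k)-h_{k-1}g(h_{k-1})\big]-\int_{h_{k-1}}^{h_k}g(u)\,du.$$

Both $|g(u)|$ and $|(ug(u))'|$ are at most $M/u$. The error is therefore $O(|\log(h_k/h_{k-1})|)=O(1/k)$.

*Nearby cells.* For $1\le m\le k/2$, pair cell $k+m$ with cell $k-m-1$. Since $g''$ is odd,

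$$\delta_{k+m}+\delta_{k-m-1}=\frac12\int_0^1\theta(1-\theta)\big[h_{k+m}^3g''(u_+)-h_{k-m-1}^3g''(u_-)\big]d\theta,$$

where $u_+=q_{k+m}-q_k+\theta h_{k+m}$ and $u_-=q_k-q_{k-m}+\theta h_{k-m-1}$. Both $u_\pm$ are comparable to $mh_k$. By (14), they differ by $O(m^2h_k/k)$, and the two cubes differ by $O(mh_k^3/k)$. The bounds on $g''$ and $g'''$ make the bracket $O(1/(km^2))$. These cells contribute $O(1/k)$ in total.

*Cells with $j>3k/2$.* Here $q_j-q_k\ge cjh_j$, so $|\delta_j|\le Mj^{-3}$. The total is $O(k^{-2})$.

*The remaining cells.* These have $2j+2\le k$. Write

$$q_k-q_{j+1}=(q_{2j+2}-q_{j+1})+(q_k-q_{2j+2}).$$

The first term is at least $cjh_j$, which is bounded away from zero. The second is nonnegative and obeys (15). Hence

$$|\delta_j|\le Mh_j^3e^{-cjh_j/2}(j/k)^{\kappa/2}\le Mj^{\kappa/2-3}k^{-\kappa/2},$$

and the total is $O(k^{-\kappa/2})$.

Thus $(Bx)_k=O(k^{-\kappa/2})$ is square summable. Since $x\in\ell^2$, we have $x\in\mathcal D$.

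It remains to evaluate (11). Put $\eta=e^{-q}$ and $w(u)=1/(2\cosh(u/2))$. Then

$$\sqrt\eta\sum_j\frac{\sigma_jx_j}{\lambda_j+\eta}=\sum_jx_j\,w(q_j-q).$$

This is the trapezoidal rule for $\int_{q_1}^\infty w(u-q)\,du$, and the integral tends to $\pi$ as $q\to\infty$. The error is at most $\sum_jh_j\int_{q_j}^{q_{j+1}}|w'(u-q)|\,du$. It tends to zero because $h_j\to0$ and $w'$ is integrable. Hence $2\langle x,Bx\rangle=\pi^2$. □
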